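# The Speed Limit of Extremum Seeking for Convex Maps under Magnitude and Rate Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an extremum seeking controller can minimize an unknown static, convex, Lipschitz map from noise-free measurements when every input, dither included, is limited in magnitude and in rate. Let $\tau_1\ge\dots\ge\tau_n$ be the times the actuators need to cross their ranges. For $b\ge2$, the minimax time to reduce a unit optimality gap to $2^{-b}$ is $\tau_1+\dots+\tau_{\min\{b,n\}}$, up to universal constant factors. Thus each bit of accuracy costs the stroke of one more actuator, slowest first. Exact constants are obtained in two regimes. As $b\to\infty$, the minimax time from the center of the range tends to $(\tau_1+\dots+\tau_n)/2$. For many identical actuators with stroke time $\tau$, the best guaranteed exponential rate is $1/\tau$. A sinusoidal loop with one filter and one saturation attains this rate, up to an arbitrarily small residual, even for nonsmooth maps and boundary optima. For identical actuators and Hessian bounds with ratio $\kappa$, the minimax settling time is asymptotic to $\tau\ln(n\kappa)$ when $\ln(n\kappa)=o(\min\{n,\kappa\})$.

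**Key words:** Extremum seeking control; Actuator saturation; Rate limits; Fundamental limitations; Convex optimization.

## 1 Introduction

Extremum seeking control (ESC) steers the input of an unknown map toward an optimizer using only output measurements [1]. Much effort has gone into making it fast. Newton-based designs remove the Hessian from the local convergence rate [2], and fixed-time and prescribed-time designs let the user assign the settling time [3,4]. These guarantees presume an input that can move as quickly as the design requires.

Real actuators have limited range and limited speed. Magnitude limits were treated in [5] by anti-windup and penalty methods. Bounded update rates were obtained in [6] and recently combined with Newton-based ESC in [7]. Silva, Coutinho, Oliveira, Krstić and Tarbouriech [8] study element-wise saturation of the input and, separately, of the update rate. They propose linear matrix inequalities for assigning a decay rate to an average system, assuming a locally quadratic map and a known Hessian polytope. They leave the anti-windup compensation of the rate-bounded loop for future work.

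Behind that design problem lies a more basic question: *what speed do the two limits allow, whatever the controller?* Oracle complexity [9] does not answer it, because it counts measurements, whereas here measurements are free and motion takes time. The closest results concern the chasing of nested convex bodies [10,11], which bound total motion but not the time needed for a given accuracy.

This paper answers the question for static convex Lipschitz maps measured without noise. Let $T(\varepsilon)$ be the minimax time to reduce a unit gap to $\varepsilon$, and let $\tau_1\ge\dots\ge\tau_n$ be the stroke times of the actuators. The main result, Theorem 2, states that

$$\frac1{12}\sum_{i\le\min\{b,n\}}\tau_i\;\le\;T(2^{-b})\;\le\;11\sum_{i\le\min\{b,n\}}\tau_i,\qquad b=2,3,\dots$$

A controller that knew the optimizer would need at most $\tau_1$, since the actuators move in parallel. Without a model, their travel times add.

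Theorem 2 also gives exact constants as $\varepsilon\to0$ and for many identical actuators. In the latter regime, the simple loop of Theorem 1 is asymptotically optimal among all causal controllers, including randomized ones. Theorem 3 shows that it remains so under known Hessian bounds, when the dimension and the condition number are large and neither is exponential in the other. The limit $\varepsilon\to0$ is an adaptation of [10,11]. To our knowledge, the other statements are new.

**Notation.** The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones. The function $\sin$ acts element-wise on vectors, and $\mathrm{sat}_c$ clips each entry to $[-c,c]$. Expectation is denoted by $\mathbb E$.

## 2 Extremum Seeking Control under Magnitude and Rate Saturation

Consider a static map $y=Q(\theta)$ whose input must be absolutely continuous and satisfy
$$|\theta_i(t)|\le\bar\theta_i,\qquad|\dot\theta_i(t)|\le\bar u_i,\qquad i=1,\dots,n.$$
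The *stroke times* $\tau_i=2\bar\theta_i/\bar u_i$ are numbered in nonincreasing order. We use the coordinates $x_i=\theta_i/(2\bar\theta_i)$ and regard $Q$ as a function of $x$. The constraints become
$$x(t)\in X=[-\tfrac12,\tfrac12]^n,\qquad\|\dot x(t)\|_\tau\le1,\qquad\text{where }\|v\|_\tau=\max_i\tau_i|v_i|.\tag{1}$$
Hence $\|x-z\|_\tau$ is the travel time from $x$ to $z$.

**Assumption 1.** The map $Q$ is convex on $X$, and $|Q(x)-Q(z)|\le L\|x-z\|_1$ for a known $L\ge1$.

Let $x^*$ be a minimizer of $Q$ on $X$, possibly on the boundary, and let $Q^*=Q(x^*)$. For the analysis, extend $Q$ to $\mathbb R^n$ by $\min_{z\in X}\{Q(z)+L\|x-z\|_1\}$. This preserves convexity and the constant $L$.

### 2.1 Probing and Demodulation Signals

**Assumption 2.** The frequencies are $\omega_i=\nu_i\omega$, where $\omega\ge1/\tau_1$ and $\nu_1,\dots,\nu_n\in(0,1]$ are linearly independent over the rationals.

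Fix a margin $\sigma\in(0,\frac12)$, put $a=\sigma/(2\tau_1\omega)$, and define
$$S_i(t)=a\sin(\omega_it),\qquad R_i(t)=\frac{2\cos(\omega_it)}{a\omega_i}\prod_{j\ne i}2\cos^2(\omega_jt).$$
The product in $R_i$ makes all channels estimate the gradient of one convex function,
$$Q_a(x)=\mathbb E\Big[Q(x+a\sin\phi)\prod_j2\cos^2\phi_j\Big],$$
where $\phi$ is uniform on the $n$-torus. Notice that $|Q_a-Q|\le nLa$. Williams [12] uses a matched demodulation of this kind for Lipschitz maps.

### 2.2 Closed-Loop System

For a gain $\gamma>0$, the proposed loop is
$$x=\hat x+S,\qquad\tau_1\dot{\hat x}=-\hat x+\mathrm{sat}_{1/2-\sigma}(-\gamma\hat G),\qquad\tau_1\dot{\hat G}=-\hat G+R\,\dot y,\tag{2}$$
with $\hat x(0)=x(0)\in X$ and $\hat G(0)=0$. No differentiator is needed, because the filter is realized by $\hat G=\zeta+Ry/\tau_1$ and $\tau_1\dot\zeta=-\hat G-\dot Ry$. This realization is globally Lipschitz in its state, so solutions exist and are unique.

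The input satisfies (1). Indeed,
$$|\hat x_i(t)|\le\tfrac12-\sigma(1-e^{-t/\tau_1}),\qquad|S_i(t)|\le\tfrac\sigma2\min\{1,t/\tau_1\}\le\sigma(1-e^{-t/\tau_1}),$$
and $\tau_1|\dot x_i|\le(1-\sigma)+\sigma/2$.

Unlike in [8], the saturation acts after filtering. If the raw demodulated output is saturated, adding a large constant to $Q$ turns the update into nearly a zero-mean square wave, and progress stalls.

### 2.3 Convergence Analysis

The rate limit forces $a\omega$ to stay bounded. The estimate $\hat x$ can therefore move by more than the dither amplitude in one dither cycle, and it cannot be frozen in the usual way. The next lemma, proved in Appendix A, uses convexity instead.

**Lemma 1.** *Under Assumptions 1 and 2, $Q_a$ is continuously differentiable. Along (2),*
$$\Big|\int_I\big(R\dot y-\nabla Q_a(\hat x)\big)\,dt\Big|\to0\quad\text{as }\omega\to\infty,$$
*uniformly in $Q$, in $x(0)\in X$, and in the intervals $I\subset[0,\infty)$ of length at most $\tau_1$.*

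Replacing $R\dot y$ by $\nabla Q_a(\hat x)$ gives a best-response, or conditional gradient, dynamics. The Lyapunov function below is a variant of the duality gap used for such methods in [13,14].

**Theorem 1.** *Fix the actuator limits and $L,\sigma,\gamma,\nu$. There is a function $\delta(\omega)$, tending to zero as $\omega\to\infty$, with the following property. Under Assumptions 1 and 2, for every $Q$ and every $x(0)\in X$, the loop (2) satisfies (1) and*
$$y(t)-Q^*\le e^{-t/\tau_1}\big(y(0)-Q^*\big)+nL\sigma+\frac n{8\gamma}+\delta(\omega),\qquad t\ge0.\tag{3}$$

**Proof.** Rescale time so that $\tau_1=1$. Let $X_\sigma=(1-2\sigma)X$ and $z=(1-2\sigma)x^*$, and define
$$B(G)=\max_{v\in X_\sigma}\Big\{G^\top(z-v)+\frac{|z|^2-|v|^2}{2\gamma}\Big\}\ge0.$$
The unique maximizer is $v=\mathrm{sat}_{1/2-\sigma}(-\gamma G)$, and $\nabla B=z-v$. Put
$$V=Q_a(\hat x)-Q_a(z)+B(\hat G),\qquad w=R\dot y-\nabla Q_a(\hat x).$$
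Along (2), almost everywhere,
$$\dot V+V=\big[Q_a(\hat x)+\nabla Q_a(\hat x)^\top(z-\hat x)-Q_a(z)\big]+\frac{|z|^2-|v|^2}{2\gamma}+w^\top(z-v).$$
The bracket is nonpositive by convexity. Since $B(0)=|z|^2/(2\gamma)\le n/(8\gamma)$, integration gives
$$V(t)\le e^{-t}\big(Q_a(x(0))-Q_a(z)\big)+\frac n{8\gamma}+\int_0^te^{s-t}w(s)^\top(z-v(s))\,ds.$$

The signals $R$ and $\dot y$ are bounded independently of $\omega$ and $Q$. Hence so are $\hat G$, $\dot{\hat G}$ and $\dot v$. Split the last integral into intervals of length at most one and integrate by parts on each. By Lemma 1 and the exponential weight, the integral tends to zero uniformly in $t$, $Q$ and $x(0)$.

Finally, $Q_a(\hat x)-Q_a(z)\le V$ and $0\le Q(z)-Q^*\le nL\sigma$. Both $|Q_a-Q|$ and $|y-Q(\hat x)|$ are at most $nLa$, which tends to zero. This yields (3). ∎

The residual in (3) can be made arbitrarily small by choosing $\sigma$ and $\gamma$ first and then $\omega$. The exponent does not depend on these choices or on the map.

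## 3 Minimum Settling Time under Saturation

### 3.1 Admissible Controllers

Fix $x(0)\in X$. A deterministic controller assigns to each map $Q$ a trajectory $x_Q$ that starts at $x(0)$ and satisfies (1). The only other requirement is causality: if $Q'=Q$ on the set $x_Q([0,t))$, then $x_{Q'}=x_Q$ on $[0,t]$. A randomized controller is a random choice of a deterministic one.

The *settling time* is the first time after which $y-Q^*\le\varepsilon$ holds forever. Define
$$T(\varepsilon)=\inf_{\text{controllers}}\ \sup_Q\ \mathbb E[\text{settling time}],$$
where $Q$ ranges over the maps that satisfy Assumption 1 and $Q(x(0))-Q^*\le1$. We write $\Sigma_b=\sum_{i\le\min\{b,n\}}\tau_i$.

### 3.2 Lower Bounds

It suffices to bound the mean settling time of each deterministic controller over a finite family of maps. As in [9], the families consist of maxima of affine functions that are revealed one at a time.

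**Lemma 2.** *Consider maps $Q_j$ indexed by $j=(j_1,\dots,j_K)$ and closed sets $A_k(j)\subset X$. Suppose that $A_k(j)$ and the restriction of $Q_j$ to $X\setminus A_k(j)$ depend only on $j_1,\dots,j_k$. Then, for a deterministic controller, so do the first hitting time $t_k$ of $A_k(j)$ and the trajectory up to $t_k$.*

**Proof.** Let $j$ and $j'$ share their first $k$ entries. Before $t_k(j)$, the trajectory for $j$ stays where $Q_j=Q_{j'}$. By causality, the two trajectories agree up to that time. They therefore reach the common set $A_k$ together or not at all. ∎

**Lemma 3.** *(a) For distinct channels $i_1,\dots,i_K$, $r\in(0,1)$ and $\varepsilon\le r^K$,*
$$T(\varepsilon)\ge\tau_{i_1}|x_{i_1}(0)|+\big(\tfrac12-r\big)\sum_{k=1}^K\tau_{i_k}.$$
*(b) If $x(0)$ is a vertex of $X$ and $\Lambda=\ln(1/\varepsilon)\ge n^{-1/2}$, then*
$$T(\varepsilon)\ge\tau_n\Lambda\big(1-3(\Lambda/n)^{1/3}\big).$$

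**Proof.** (a) Let $j_1\in\{\pm\frac12\}$ be an endpoint farthest from $x_{i_1}(0)$. Let $j_2,\dots,j_K$ be independent and uniform on $\{\pm\frac12\}$. Take
$$Q_j(x)=\max_{k\le K}r^{k-1}|x_{i_k}-j_k|,\qquad A_k=\{Q_j\le r^k\}.$$
These maps are admissible, with $Q^*=0$. Terms of index greater than $k$ never exceed $r^k$, so Lemma 2 applies. The settling time is at least $t_K$, which we may assume finite, and $t_0=0$.

At time $t_k$ we have $|x_{i_k}-j_k|\le r$. Hence
$$t_k-t_{k-1}\ge\tau_{i_k}\big(|x_{i_k}(t_{k-1})-j_k|-r\big).$$
For $k=1$, the distance on the right is $\frac12+|x_{i_1}(0)|$. For $k\ge2$, the point $x(t_{k-1})$ is independent of $j_k$, so the distance has mean $\frac12$. Summing proves (a).

(b) Translate and reflect so that $X=[0,1]^n$ and $x(0)=0$. Let $j_1,\dots,j_K$ be independent and uniform on $\{1,\dots,n\}$, let $r=e^{-\Lambda/K}$, and take
$$Q_j(x)=\max\Big\{\sum_ix_i-K,\ \max_{k\le K}r^{k-1}(1-x_{j_k})\Big\},\qquad A_k=\{Q_j\le r^k\}.$$
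The first term prevents idle actuators from waiting at mid-range. We have $Q_j(0)=1$, and $Q^*=0$ is attained at the indicator vector of $\{j_1,\dots,j_K\}$. The maps are admissible, and Lemma 2 applies as before.

At time $t_{k-1}$ we have $\sum_ix_i\le K+1$, so $\mathbb E\,x_{j_k}(t_{k-1})\le(K+1)/n$. At time $t_k$ we have $x_{j_k}\ge1-r$. No coordinate moves faster than $1/\tau_n$. Therefore
$$\frac{\mathbb E\,t_K}{\tau_n}\ge K(1-r)-\frac{K(K+1)}n\ge\Lambda-\frac{\Lambda^2}{2K}-\frac{2K^2}n.$$
Put $N=(n\Lambda^2)^{1/3}\ge1$ and $K=\lceil N/2\rceil\le N$. The two subtracted terms total at most $3\Lambda(\Lambda/n)^{1/3}$. ∎

The sets $X\setminus A_k$ are relatively open. These bounds therefore also hold for controllers that know $Q^*$ and measure derivatives of $Q$ at the current input.

### 3.3 Controllers for Unequal Actuators

The loop (2) runs every channel at the pace of the slowest. To do better, we use two tools. The first extracts an affine lower bound on $Q$ in negligible time.

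**Lemma 4.** *Under Assumption 1, for every $x\in X$ and $\eta>0$ there is an admissible round trip from $x$, of duration at most $\eta$, whose measurements determine an affine function $\ell$ with*
$$\ell\le Q\ \text{on }X,\qquad\ell(x)=Q(x)-\eta,\qquad\|\nabla\ell\|_\infty\le L.$$

**Proof.** Let $Y\subset X$ be an axis-parallel cube of side $\alpha$ containing $x$, and let $\bar g$ be the mean of $\nabla Q$ over $Y$. Averaging the gradient inequality gives
$$Q(z)\ge Q(x)+\bar g^\top(z-x)-2nL\alpha,\qquad z\in X.$$
The number $\alpha\bar g_i$ is the difference between the means of $Q$ on two opposite faces of $Y$. Sampling the faces with mesh $\alpha/N$, and clipping to $[-L,L]$, yields $g$ with $\|g-\bar g\|_\infty\le2nL/N$.

Choose $N\ge4n^2L/\eta$. Then choose $\alpha\le\eta/(4nL)$ so small that visiting the samples and returning takes at most $\eta$. The function $\ell(z)=Q(x)-\eta+g^\top(z-x)$ has the stated properties. ∎

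We call this round trip an *$\eta$-probe*. The second tool is a weighted version of the Steiner point used in [10,11].

Fix $K\le n$, and let $\pi$ be the projection onto the $K$ slowest channels. Let $\xi_1,\dots,\xi_K$ be independent, with densities $e^{-|\xi_i|/\tau_i}/(2\tau_i)$. For a nonempty compact convex set $D\subset X$, define
$$h_D(\xi)=\max_{z\in D}\xi^\top\pi z,\qquad W(D)=\mathbb E\,h_D(\xi),\qquad s(D)=\mathbb E\,\nabla h_D(\xi).$$
The functional $W$ is monotone, linear under Minkowski combinations, and continuous along decreasing sequences of sets. Moreover, $0\le W(D)\le W(X)=\Sigma_K/2$ and $s(X)=0$.

**Lemma 5.** *The point $s(D)$ lies in the relative interior of $\pi D$. If $D'\subset D$, then*
$$\|s(D)-s(D')\|_\tau\le W(D)-W(D').\tag{4}$$

**Proof.** Almost surely, $\nabla h_D(\xi)$ is the maximizer of $\xi^\top p$ over $p\in\pi D$. Thus $s(D)\in\pi D$. Suppose that $s(D)$ maximized a linear function $g^\top p$ that is not constant on $\pi D$. Then almost every $\nabla h_D(\xi)$ would maximize it too, which fails for $\xi$ near $-g$. This proves the first claim.

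Integration by parts gives $\tau_is_i(D)=\mathbb E[\operatorname{sign}(\xi_i)h_D(\xi)]$. Since $h_D\ge h_{D'}$, inequality (4) follows. ∎

Both controllers below store a convex model $P\le Q$ and a measured value $U$. Initially, $U=Q(x(0))$ and $P\equiv U-1$. Each probe replaces $P$ by $\max\{P,\ell\}$, so $P$ remains $L$-Lipschitz. We write $D(u)=\{z\in X:P(z)\le u\}$.

**Lemma 6.** *For every $\varepsilon>0$, $T(\varepsilon)\le\|x(0)\|_\tau+\Sigma_n/2$.*

**Proof.** Take $K=n$ and $\eta>0$. At step $k=0,1,\dots$, let $D_k=\{P_k\le U_k\}$ and move to $s_k=s(D_k)$. If $Q(s_k)-\min P_k\le\varepsilon$, stay there forever. Otherwise perform a $2^{-k}\eta$-probe and set $U_{k+1}=\min\{U_k,Q(s_k)\}$.

The sets $D_k$ decrease from $X$ and contain $x^*$. By (4), the total time is at most $\|x(0)\|_\tau+\Sigma_n/2+2\eta$. Since $\eta$ is arbitrary, it remains to show that the controller stops.

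Suppose that it does not. Then $P_k\uparrow P_\infty$ uniformly, $U_k\downarrow U_\infty$, and $D_k\downarrow D_\infty=\{P_\infty\le U_\infty\}$. By (4), $s_k\to s_\infty=s(D_\infty)$. The probes give
$$P_\infty(s_\infty)=Q(s_\infty)\ge U_\infty.$$
The convex function $P_\infty$ thus attains its maximum over $D_\infty$ at a relative interior point, so it is constant on $D_\infty$. This set contains the minimizers of $P_\infty$, and hence $\min P_\infty=Q(s_\infty)$. It follows that $Q(s_k)-\min P_k\to0$, a contradiction. ∎

The next controller pays Steiner-point travel only for the $b$ slowest actuators. The difficulty is that $Q^*$ is unknown, and aiming at levels below $Q^*$ can move the slow actuators back and forth without progress. We avoid this by choosing the target level from the loss of width of the model's sublevel sets. The use of levels and null steps follows bundle methods [15].

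**Lemma 7.** *For every integer $b\ge1$, $T(2^{-b})\le11\,\Sigma_b$.*

**Proof.** Let $\varepsilon=2^{-b}$, $K=\min\{b,n\}$ and $\bar\tau=\Sigma_b/b$. Then $\tau_i\le\bar\tau$ for $i>K$, and $W(X)=\Sigma_b/2$.

Write $W(u)=W(D(u))$ and $s(u)=s(D(u))$. Convexity of $P$ gives
$$D(\alpha u+(1-\alpha)u')\supset\alpha D(u)+(1-\alpha)D(u'),\qquad\alpha\in[0,1].$$
Hence $W(u)$ is concave, nondecreasing and continuous on $[\min P,\infty)$.

Fix $h\in(0,1)$ and put $J=\lceil(2+4\ln2)b/h\rceil$. The controller keeps a point $x$ with $U=Q(x)$ and repeats the following steps.

1. If $U-\min P\le\varepsilon$, or if $J$ steps have been accepted, stay at $x$ forever.
2. Let $d$ be the largest number in $[0,U-\min P]$ such that $W(U)-W(U-d)\le\bar\tau$.
3. Choose $c\in D(U-d)$ with $\pi c=s(U-d)$, and move to $x^+=x+h(c-x)$.
4. If $Q(x^+)\le U-hd/2$, *accept*: replace $(x,U)$ by $(x^+,Q(x^+))$. Otherwise *reject*: perform an $\frac{h\varepsilon}{4b}$-probe at $x^+$ and return to $x$.

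Throughout, $P$ is nondecreasing and $U$ is nonincreasing. By concavity,
$$W(U)-W(U-d')\le\frac{d'}{U-\min P}\,W(X),\qquad0\le d'\le U-\min P.$$
Since $\bar\tau/W(X)=2/b$, step 2 always gives $d\ge\varepsilon/b$.

*Rejected steps.* After a rejection, the new affine function satisfies $\ell(x^+)>U-3hd/4$ and $\ell(x)\le U$. Consequently,
$$\ell(c)>U-\tfrac34d\ge P(c)+\frac{\varepsilon}{4b}.$$
Both $\ell$ and $P$ are $L$-Lipschitz, so $\int_XP$ increases by at least a positive constant independent of $h$ and $Q$. Its total increase is at most $1+nL$. The number of rejections is therefore bounded independently of $h$ and $Q$. Each takes time $O(h)$, so their total duration is $O(h)$.

*Accuracy.* A stop with $U-\min P\le\varepsilon$ has the required accuracy, because $\min P\le Q^*$. To treat a stop after $J$ acceptances, suppose that the gap $\Delta=U-Q^*$ still exceeds $\varepsilon$ at that time. Consider the potential
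$$\Psi=W(Q^*+\Delta/2)+\bar\tau\ln\Delta.$$
It is well defined because $x^*\in D(Q^*)$, and neither term ever increases. We claim that every acceptance lowers $\Psi$ by at least $h\bar\tau/4$.

- **Case 1:** $d\ge\Delta/2$. The gap is multiplied by at most $1-h/4$, so the second term falls by at least $h\bar\tau/4$.
- **Case 2:** $d<\Delta/2$. Then $d<U-\min P$, and step 2 gives $W(U)-W(U-d)=\bar\tau$. By concavity, $W$ has slope at least $\bar\tau/d$ below $U-d$. The level $Q^*+\Delta/2$ lies below $U-d$ and falls by at least $hd/4$. Thus the first term falls by at least $h\bar\tau/4$.

Initially $\Psi\le\Sigma_b/2$. After $J$ acceptances,
$$\Psi\le\tfrac12\Sigma_b-\tfrac14Jh\bar\tau\le-\Sigma_b\ln2=\bar\tau\ln\varepsilon.$$
Since $W\ge0$, this contradicts $\Delta>\varepsilon$.

*Travel time.* Put $E=\|\pi x-s(U)\|_\tau$ and $\Phi=E+W(U)\ge0$. By (4), raising $P$ or lowering $U$ at a fixed $x$ cannot increase $\Phi$. Also by (4), $\|\pi c-s(U)\|_\tau\le\bar\tau$.

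The channels $i>K$ have stroke times at most $\bar\tau$, so an accepted step lasts at most $h(E+\bar\tau)$. Before $U$ is updated, the move replaces $E$ by at most $(1-h)E+h\bar\tau$. The duration of the step plus the change in $\Phi$ is therefore at most $2h\bar\tau$.

Initially $\Phi\le\tau_1/2+\Sigma_b/2\le\Sigma_b$. The total time is thus at most
$$\Sigma_b+2h\bar\tau J+O(h)=(5+8\ln2)\Sigma_b+O(h),$$
which is less than $11\Sigma_b$ for small $h$. ∎

### 3.4 The Speed Limit

**Theorem 2.** *Under Assumption 1, the following statements hold for every dimension, all actuator limits and every admissible initial input.*

*(i) For every integer $b\ge2$,*
$$\tfrac1{12}\Sigma_b\le T(2^{-b})\le11\,\Sigma_b.$$

*(ii) The time needed for arbitrarily high accuracy is*
$$\lim_{\varepsilon\to0}T(\varepsilon)=\max_i\frac{|\theta_i(0)|}{\bar u_i}+\sum_{i=1}^n\frac{\bar\theta_i}{\bar u_i}.$$

*(iii) For $\varepsilon\in(0,1)$ and $\Lambda=\ln(1/\varepsilon)$, we have $T(\varepsilon)\le\tau_1\Lambda$, and the loop (2) comes arbitrarily close to this bound. If all stroke times equal $\tau$, the initial input is a vertex, and $\Lambda\ge n^{-1/2}$, then*
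$$\big(1-3(\Lambda/n)^{1/3}\big)\,\tau\Lambda\le T(\varepsilon)\le\tau\Lambda.$$

*The upper bounds use deterministic controllers, and the lower bounds hold for randomized ones.*

**Proof.** (i) The upper bound is Lemma 7. Apply Lemma 3(a) with $r=\frac14$ to the $\min\{\lfloor b/2\rfloor,n\}$ slowest channels. Since $\lfloor b/2\rfloor\ge b/3$, this gives $T(2^{-b})\ge\Sigma_{\lfloor b/2\rfloor}/4\ge\Sigma_b/12$.

(ii) The right-hand side equals $\|x(0)\|_\tau+\Sigma_n/2$, so Lemma 6 gives the upper bound. Apply Lemma 3(a) to all channels, with $i_1$ maximizing $\tau_i|x_i(0)|$, and let $r\to0$.

(iii) If the residual in (3) is at most $\eta<\varepsilon$, the loop settles by time $\tau_1\ln(1/(\varepsilon-\eta))$. Let $\eta\to0$. The lower bound is Lemma 3(b). ∎

In particular, for identical actuators no guarantee of the form (3), with arbitrarily small residual and a dimension-independent prefactor, can have a rate above $1/\tau$.

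### 3.5 Known Bounds on the Hessian Matrix

We now give the controller the bounds $\lambda_1I\le\nabla^2Q\le\lambda_2I$, with $\lambda_1>0$, which are among the uncertainty descriptions mentioned in [8]. Precisely, suppose that $Q-\frac{\lambda_1}2|x|^2$ and $\frac{\lambda_2}2|x|^2-Q$ are convex on $\mathbb R^n$, and that the unconstrained minimizer $x^*$ lies in $X$.

Let $\kappa=\lambda_2/\lambda_1$ and fix $\rho\in(0,\frac12]$. Define $T_H$ as the minimax expected time, over this class, after which $|x-x^*|\le\rho$ holds forever.

**Theorem 3.** *For identical actuators with stroke time $\tau$ and any initial input, $T_H\le\tau\ln(n\kappa/\rho^2)$, and the loop (2) comes arbitrarily close to this bound. If $n,\kappa\to\infty$ with $\ln(n\kappa)=o(\min\{n,\kappa\})$, then*
$$T_H=(1+o(1))\,\tau\ln(n\kappa).$$

**Proof.** Assumption 1 holds with $L=\max\{1,\lambda_2\sqrt n\}$. Also, $y(0)-Q^*\le\lambda_2n/2$ and $\frac{\lambda_1}2|x-x^*|^2\le y-Q^*$. The upper bound follows from (3).

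*Construction.* For the lower bound, set $\tau=1$ and translate so that $X=[0,1]^n$. Fix $r\in(0,1)$ and an integer $M\ge11$. Put
$$\beta=\frac1M,\qquad m=\Big\lfloor\frac{(1-r)n}{2M}\Big\rfloor,\qquad\lambda=\beta m,\qquad\mu=\frac1{(\kappa-1)\lambda}.$$
Let $K$ be the largest integer with $r^{-K}\le(1-r)/(2\mu)$. Then $K\ln(1/r)=\ln(n\kappa)+O(1)$, so $K=o(\min\{n,\kappa\})$.

Let $m_k=\lceil mr^{k-1}\rceil$. For large $n$ and $\kappa$,
$$M\sum_{k\le K}m_k\le\frac n2+MK\le n,\qquad\mu\sum_{k\le K}m_kr^{1-k}\le\frac K{(\kappa-1)\beta}+\frac12\le1.\tag{5}$$
By the first inequality, we can reserve $M$ blocks of $m_k$ coordinates for each $k\le K$, with all blocks disjoint. Let $z_{k,i}(p)$ be the mean of the entries of $p$ in block $(k,i)$.

For independent uniform $j_k\in\{1,\dots,M\}$, define on $\mathbb R^n$
$$f_j(p)=\max\Big\{0,\ \max_kr^{k-1}\big(1-\beta-z_{k,j_k}(p)\big),\ \max_kr^{k-1}\Big(\sum_iz_{k,i}(p)-2\Big)\Big\},$$
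$$Q_j(x)=\min_p\Big\{f_j(p)+\frac{|x-p|^2}{2\lambda}\Big\}+\frac\mu2|x-\beta\mathbf 1|^2.$$
The first term of $Q_j$ is a Moreau envelope. Hence $Q_j$ has Hessian bounds $\mu$ and $\mu+1/\lambda=\kappa\mu$, and multiplying it by $\lambda_1/\mu$ gives the prescribed bounds.

The minimizing point $p_j(x)$ is continuous in $x$. All subgradients of $f_j$ have entries of magnitude at most $1/m$, so
$$\|p_j(x)-x\|_\infty\le\beta.\tag{6}$$

*The minimizer.* Minimizing over $x$ first leaves $f_j(p)+\frac{\mu'}2|p-\beta\mathbf 1|^2$, where $\mu'=\mu/(1+\lambda\mu)$. Let $p^*$ equal $1-\beta$ on the blocks $(k,j_k)$ and $\beta$ elsewhere.

At $p^*$, the zero piece of $f_j$ and the $K$ pieces involving $j$ are active. Give the latter the weights $\mu'(1-2\beta)m_kr^{1-k}$, which sum to at most one by (5). The resulting subgradient is $-\mu'(p^*-\beta\mathbf 1)$, so $p^*$ is optimal.

Consequently, $x^*$ lies on the segment from $p^*$ to $\beta\mathbf 1$, inside $X$. By (6), its entries on the selected blocks are at least $1-2\beta$. Different values of $j_K$ thus give minimizers at distance at least $\sqrt2(1-3\beta)>2\rho$.

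*Hidden indices.* Let $A_k=\{x\in X:f_j(p_j(x))\le r^k\}$, and take $x\in X\setminus A_k$. By (6), every piece involving an index $j_l$ with $l>k$ is at most $r^k$ at the point $p_j(x)$, whatever value that index is given. Changing those indices therefore leaves $f_j$ unchanged near this point. By convexity, it also leaves $p_j(x)$ and $Q_j(x)$ unchanged. Thus Lemma 2 applies.

*Timing.* If $t_{K-1}=\infty$ for some $j$, the corresponding trajectory does not depend on $j_K$ and settles for at most one of its values. The mean settling time is then infinite, so assume that $t_{K-1}$ is always finite.

Let $1\le k\le K-1$. At time $t_{k-1}$ we have $\sum_iz_{k,i}(p_j(x))\le3$. By (6) and Lemma 2,
$$\mathbb E\,z_{k,j_k}(x(t_{k-1}))\le4\beta.$$
At time $t_k$, (6) gives $z_{k,j_k}(x)\ge1-r-2\beta$. Block means move at speed at most one, so $\mathbb E(t_k-t_{k-1})\ge1-r-6\beta$.

The point $x(t_{K-1})$ is within $\rho$ of $x^*$ for at most one value of $j_K$. Hence
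$$T_H\ge(1-\beta)(K-1)(1-r-6\beta),$$
and therefore
$$\liminf\frac{T_H}{\ln(n\kappa)}\ge\frac{(1-\beta)(1-r-6\beta)}{\ln(1/r)}.$$
Let $M\to\infty$ and then $r\to1$. ∎

The Hessian is allowed to vary with $x$. This is essential, because a globally quadratic map can be identified from an arbitrarily short noise-free excursion.

## 4 Examples

The following values are obtained from the theorems, not from simulations.

### 4.1 Example 1: Identical Actuators

Take $n=3$ and $\theta(0)=0$, with the limits $\bar\theta_i=5$ and $\bar u_i=2$ that appear in the two examples of [8]. The stroke time is $5$ s, and a controller that knows the optimizer arrives within $2.5$ s. By Theorem 2(ii), the minimax time without a model tends to $7.5$ s as the tolerance vanishes. The loop (2) guarantees the rate $0.2\ \mathrm s^{-1}$ for every map satisfying Assumption 1.

### 4.2 Example 2: Unequal Actuators

Take $\tau_i=1/i$. Theorem 1 guarantees $b$ bits of accuracy in time about $b\ln2$. By Theorem 2(i), the optimal time is of order $1+\ln\min\{b,n\}$. For $b\le n$, the time bound of Lemma 7 is therefore logarithmic in $b$, whereas that of Theorem 1 is linear.

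## 5 Conclusion

For static convex Lipschitz maps, the actuator limits alone determine the minimax settling time of ESC up to universal factors. For many identical actuators, a filtered and saturated sinusoidal loop attains the optimal exponential rate without smoothness, Hessian information or an interior optimum.

The upper bounds assume exact measurements and unrestricted acceleration. The frequency required by Theorem 1 is not given explicitly, and the controllers of Section 3.3 are not claimed to be computationally efficient. The sharp constants in Theorem 2(i), and the additional cost of noise and plant dynamics, remain open.

## Appendix A. Averaging with a Rate-Limited Dither

**Proof of Lemma 1.** Set $\tau_1=1$. Below, $C$ denotes constants that depend only on $n,L,\sigma,\gamma,\nu$. Since $a\omega=\sigma/2$, we can write $R(t)=\mathcal R(\omega\nu t)$, where $\mathcal R$ is a zero-mean trigonometric polynomial independent of $\omega$. Let $\partial_\nu=\nu^\top\nabla_\phi$.

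*The mean.* If $Q$ is smooth, integration by parts on the torus gives
$$-\omega\,\mathbb E\big[\partial_\nu\mathcal R_i(\phi)\,Q(x+a\sin\phi)\big]=\sum_ja\omega_j\,\mathbb E\big[\mathcal R_i(\phi)\cos\phi_j\,\partial_jQ(x+a\sin\phi)\big].$$
The terms with $j\ne i$ vanish by the symmetry $\phi_i\mapsto\pi-\phi_i$. The remaining term is $\partial_iQ_a(x)$. By uniform approximation, $Q_a$ is $C^1$ for every continuous $Q$, with
$$\nabla Q_a(x)=-\omega\,\mathbb E\big[\partial_\nu\mathcal R(\phi)\,Q(x+a\sin\phi)\big].\tag{7}$$

*A variation bound.* By (1), $|\dot y|\le C$. Hence $|\hat G|+|\dot{\hat G}|\le C$, and $\dot{\hat x}$ is $C$-Lipschitz. For fixed $\phi$, let $q_\phi(t)=Q(\hat x(t)+a\sin\phi)$. Convexity and Lipschitz continuity of $Q$ give
$$q_\phi(t+h)+q_\phi(t-h)-2q_\phi(t)\ge-Ch^2.$$
Thus $q_\phi(t)+Ct^2$ is convex. Since $|\dot q_\phi|\le C$, the derivative $\dot q_\phi$ has total variation at most $C$ on $I$.

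Let $F(t,\phi)=q_\phi(t)-q_0(t)$. This function is bounded by $Ca$ and is $Ca$-Lipschitz in $\phi$. Integration by parts in $t$ yields
$$\int_I|\partial_tF|^2dt\le\sup_I|F|\,\Big(2\sup_I|\partial_tF|+\operatorname{Var}_I\partial_tF\Big)\le Ca.$$
By the Cauchy–Schwarz inequality,
$$\int_I|\partial_tF(t,\phi)|\,dt\le C\sqrt a\quad\text{for every }\phi.\tag{8}$$

*The oscillating terms.* We have $y(t)=q_0(t)+F(t,\omega\nu t)$. The signal $R$ has a primitive bounded by $C/\omega$, and $\dot q_0$ has bounded variation. Therefore $|\int_IR\dot q_0\,dt|\le C/\omega$. Integrating the other term by parts gives
$$\Big|\int_IR\dot y\,dt-\int_I\Gamma(t,\omega\nu t)\,dt\Big|\le\frac C\omega,\qquad\Gamma(t,\phi)=-\omega\,\partial_\nu\mathcal R(\phi)\,F(t,\phi).$$

The function $\Gamma$ is bounded by $C$ and is $C$-Lipschitz in $\phi$. By (7), its mean over $\phi$ is $\nabla Q_a(\hat x(t))$. By (8), each of its Fourier coefficients $\Gamma_k(t)$, $k\in\mathbb Z^n$, has variation at most $C\sqrt\omega$ on $I$. For $k\ne0$, Assumption 2 gives $k^\top\nu\ne0$, and integration by parts shows that
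$$\Big|\int_I\Gamma_k(t)\,e^{\mathrm i\omega k^\top\nu t}\,dt\Big|\le\frac C{|k^\top\nu|\sqrt\omega}.$$

The Fejér mean of order $N$ approximates $\Gamma(t,\cdot)$ uniformly within $C\epsilon_N$, where $\epsilon_N\to0$ depends only on $N$ and $n$. Consequently,
$$\Big|\int_I\big(R\dot y-\nabla Q_a(\hat x)\big)\,dt\Big|\le C\epsilon_N+\frac C\omega+\frac C{\sqrt\omega}\sum_{0<\|k\|_\infty\le N}\frac1{|k^\top\nu|}.$$
The right-hand side does not depend on $Q$, $x(0)$ or $I$. Let $\omega\to\infty$ and then $N\to\infty$. ∎
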